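# Classifying high-dimensional Gaussian mixtures: The optimal error of random features and kernels at their learning transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small two-layer networks classify an XOR-like Gaussian mixture at signal-to-noise ratios where random features and kernels fail. Existing analyses of the transition at which these lazy methods start to succeed concern particular losses, or the spectrum of the feature matrix. This leaves open how small their classification error can be when the readout is unrestricted. We compute this optimum exactly, for general mixtures and at the transition of every polynomial degree. The model reduces to a polynomial classifier in fixed dimension whose leading term carries Gaussian noise of explicit variance. For the XOR mixture in dimension $D$ we obtain closed forms, which show that $O(D)$ random features need a signal-to-noise ratio of order $D^{1/4}$, while the best kernel with $O(D)$ samples needs only $D^{1/8}$.

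## 1 Introduction

Gaussian mixtures (GM) are among the simplest data on which learning the first layer of a network matters. Refinetti, Goldt, Krzakala & Zdeborová (2021), henceforth RGKZ, studied four clusters in an XOR arrangement in $\mathbb R^D$. They found that a network with four neurons comes close to the oracle error with $N=O(D)$ samples. For $P$ random features (RF) fitted by least squares, they found numerically that the error follows a master curve, with a transition at a signal-to-noise ratio (snr) of order $D^{1/2}/P^{1/4}$. They proposed that kernels obey the same law with $\min(N,P)$ in place of $P$.

How much of this failure is due to the frozen features, and how much to the way the readout is trained? To answer, one has to minimise the classification error itself over all readouts. Bounds on the squared error do not suffice, since a predictor can have the right sign and a poor squared error. Gaussian equivalence does not suffice either, since an arbitrary readout need not give a Gaussian output.

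### 1.1 Main contributions

(i) We find the limit of the smallest classification error of random features at $P\asymp(D/\mathrm{snr}^2)^k$, where polynomials of degree $k$ become accessible (Theorem 1). The result covers bounded and diverging snr, and Lipschitz activations such as the ReLU.

(ii) We find the corresponding limit for rotation-invariant kernels at polynomially growing snr, optimised over both kernel and readout (Theorem 2). The transition occurs at $N\asymp(D/\mathrm{snr}^4)^k$.

(iii) We evaluate both limits for the XOR mixture. This gives closed-form optimal counterparts of the master curve, and shows that the $\min(N,P)$ law does not hold for all kernels.

Our lower bounds hold for every loss and training algorithm. The matching readouts may use knowledge of the mixture. We sharpen the lazy side of the separation of RGKZ; we prove nothing new about the dynamics of trained networks.

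### 1.2 A paradigmatic example

Take equiprobable clusters with identity covariance, centred at $\pm s e_1$ with label $+1$ and at $\pm s e_2$ with label $-1$, so that the snr is $s$. Let $\Phi$ be the standard normal distribution function.

Suppose $1\ll s\ll\sqrt D$, $P\asymp D^2/s^4$ and $P/D\to\gamma\in[0,\infty]$. The best readout of $P$ ReLU features has error

$$\min\Big\{\frac14,\ \Phi\Big(-\frac{s^2}{D}\sqrt{\frac{c(\gamma)P}{2}}\Big)\Big\}+o(1),\qquad c(\gamma)=\int\frac{\mathrm{MP}_\gamma(dt)}{\pi t+\pi-2}.\tag{1}$$

Here $\mathrm{MP}_\gamma$ is the Marchenko–Pastur law with mean one and ratio $\gamma$, and the end values are $c(0)=1/(2\pi-2)$ and $c(\infty)=1/(\pi-2)$. The scaling variable of RGKZ thus governs the optimum, up to the factor $c(\gamma)$.

Now let $s$ grow polynomially, with $s\ll D^{1/4}$ and $N\asymp D^2/s^8$. The best kernel classifier has error

$$\min\Big\{\frac14,\ \Phi\Big(-\frac{s^4}{D}\sqrt{\frac N8}\Big)\Big\}+o(1).\tag{2}$$

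The second branch is attained, on average over the training set, by the simple rule

$$f(x)=\frac1N\sum_{i=1}^N y_i\Big[(x_i\cdot x)^2-\frac{|x_i|^2|x|^2}{D}\Big],\tag{3}$$

whose kernel is positive semi-definite. With $N=D$ and $s=CD^{1/8}$, its error is arbitrarily small for large $C$, although the $\min(N,P)$ law predicts chance level for all $s\ll D^{1/4}$. Once the error of (3) is below $1/4$, no readout of a polynomial, Gaussian or neural tangent kernel asymptotically improves on it.

### 1.3 Further related work

**Lazy models in polynomial regimes.** Ghorbani et al. (2021) and Mei et al. (2022) showed that, in squared error, kernels and RF behave like polynomial regression. The transitions between degrees were computed for ridge regression on isotropic data by Misiakiewicz (2022), Xiao et al. (2022) and Hu et al. (2024). Wen et al. (2025) developed a conditional Gaussian equivalence for RF in the quadratic regime. Ghorbani et al. (2020) and Ba et al. (2023) studied regression with spiked inputs.

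**Classification error.** The closest bound for arbitrary readouts is due to Wei et al. (2019). On a discrete XOR distribution, every predictor built from the neural tangent kernel (NTK) and $N\lesssim D^2$ samples has error $\Omega(1)$. We obtain the exact value, as a function of the snr. That classification can succeed before regression was shown for linear models by Muthukumar et al. (2021).

**The XOR mixture.** Cranston et al. (2026) proved that label-aligned outliers appear in the RF Gram matrix when $s\asymp D^{1/4}$ in the proportional regime, or when $N\asymp D^2$. Rigorous results on trained networks include Ben Arous et al. (2022) and, for Boolean inputs, Glasgow (2023).

**Techniques.** We treat large readout weights with the critical-index method of Servedio (2007). Lemma 3 is a version of the asymptotic independence criterion of Nourdin & Rosiński (2014), which builds on Nualart & Peccati (2005).

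## 2 Random features for GM classification

### 2.1 Setup

Fix finitely many centres $m_\alpha\in\mathbb R^r$, with probabilities $p_\alpha>0$ and labels $y_\alpha=\pm1$. An input from cluster $\alpha$ is

$$x=(\xi,\zeta),\qquad \xi=sm_\alpha+g,$$

where $g\in\mathbb R^r$ and $\zeta\in\mathbb R^n$, $n=D-r$, are independent standard Gaussian vectors. We write $\eta=\xi/s$, with $\eta=m_\alpha$ when $s=\infty$. As $D\to\infty$, we assume $s\to s_\infty\in(0,\infty]$. The classification error is $\epsilon_c(f)=\mathbb P(yf(x)\le0)$.

A random feature model is

$$f(x)=b+\sum_{i=1}^Pa_i\,\psi\big(F_i\cdot x/\sqrt D\big),\qquad F_i\overset{\rm iid}\sim\mathcal N(0,I_D).\tag{4}$$

Let $h_l=\mathrm{He}_l/\sqrt{l!}$ be the normalised Hermite polynomials and $\psi_l=\mathbb E[\psi(G)h_l(G)]$. Throughout, $G$ is an independent standard normal variable.

### 2.2 Theory for the optimal readout

**The reduced problem.** Define

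$$\mathcal E_k(\lambda,s)=\inf_{A,q}\ \mathbb P\Big(y\big[\langle A,\eta^{\otimes k}\rangle+q(\eta)+\lambda^{-1/2}\|A\|\,G\big]\le0\Big).\tag{5}$$

The infimum is over symmetric $k$-tensors $A$ on $\mathbb R^r$, with the Frobenius norm, and polynomials $q$ of degree less than $k$.

By total variation bounds, $\mathcal E_k$ is continuous in $\lambda$ and in finite $s$. Conditioning on $g$ gives $\mathcal E_k(\lambda,s)\ge\mathcal E_k(\lambda,\infty)$, because translation preserves the leading term of a polynomial. In lower bounds we may therefore replace $s$ by $s_\infty$.

**The effective number of features.** Let $j\ge1$ be such that $D^{j-1}=o(P)$ and $j!P/D^j\to\gamma\in[0,\infty)$. With $\mathrm{MP}_0=\delta_1$, set

$$\tau=\int\frac{\mathrm{MP}_\gamma(dt)}{\psi_j^2\,t+\sum_{l>j}\psi_l^2}.\tag{6}$$

**Theorem 1.** *Fix $k\ge1$ and a Lipschitz, non-affine $\psi$ with $\psi_1,\dots,\psi_k\neq0$. Assume $s^{\max(k,2)}=o(D)$. If $k=2$ and $s^4$ is not $o(D)$, assume also that the centres have equal norms. If*

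$$\psi_k^2\,\tau\,P\,(s^2/D)^k\to\lambda\in(0,\infty),$$

*then, in probability over $F$,*

$$\inf_{a,b}\epsilon_c(f)\to\mathcal E_k(\lambda,s_\infty).$$

The ReLU satisfies the hypothesis for $k\le2$, and a generic shifted ReLU does so for all $k$. The proof is in App. B.

**Why is the noise unavoidable?** The readout produces a term of degree $k$ in $\eta$ only through finitely many linear statistics of $a$. Fixing them forces a component of $a$ whose output on the nuisance coordinates $\zeta$ has variance $\|A\|^2/\lambda$. We show that this output is asymptotically Gaussian and *independent* of the rest of the predictor, even when the rest is far from Gaussian. No other weights can cancel or reshape it.

## 3 Kernel methods on GM classification

Let $x_1,\dots,x_N$ be independent training inputs, and set

$$\mathcal K_L=\operatorname{span}\{(x_i\cdot x)^a|x|^{2b}:\ i\le N,\ a+2b\le L\}.$$

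This space contains the predictors of every rotation-invariant kernel of degree at most $L$ in $x$. The kernel may depend on $D$, and may even differ between training points. Define

$$\mathcal E_k^{\rm ker}(\lambda)=\inf_{\omega,q}\ \mathbb P\Big(y_\alpha\Big[\sum_\beta p_\beta\omega_\beta(m_\beta\cdot m_\alpha)^k+q(m_\alpha)+\Big(\frac{k!}{\lambda}\sum_\beta p_\beta\omega_\beta^2\Big)^{1/2}G\Big]\le0\Big),\tag{7}$$

where $\alpha\sim p$, $\omega$ has one real entry per cluster, and $\deg q<k$.

**Theorem 2.** *Assume $s\ge D^c$ for some $c>0$, $s^4=o(D)$, and $N(s^4/D)^k\to\lambda\in(0,\infty)$. The following hold in probability over the training set.*

*(a) For every fixed $L\ge k$, $\inf_{f\in\mathcal K_L}\epsilon_c(f)\to\mathcal E_k^{\rm ker}(\lambda)$.*

*(b) Let $K(x,x')=\kappa(x\cdot x'/D,|x|^2/D,|x'|^2/D)$, where $\kappa$ is fixed, smooth near $(0,1,1)$, and $\partial_1^l\kappa(0,1,1)\ne0$ for some $l\ge k$. Then*

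$$\inf_{a,b}\epsilon_c\Big(b+\sum_ia_iK(\cdot,x_i)\Big)\ge\mathcal E_k^{\rm ker}(\lambda)-o(1).$$

Part (b) includes the Gaussian kernel, the infinite-width limit of ReLU features, and the ReLU NTK. We do not claim that each of these attains the bound, and we do not treat kernels at bounded snr. The proof is in App. C.

**Why are samples worth more than features?** A random direction has overlap of order $1/\sqrt D$ with the span of the centres, whereas a training input has overlap $s/\sqrt D$. This turns $D/s^2$ into $D/s^4$.

## 4 Kernels vs random features

We now derive (1) and (2). On the XOR centres, a quadratic form equals a constant plus a multiple of $y$. By Cauchy–Schwarz, the largest ratio of that multiple to the noise level is $\chi=\sqrt{\lambda/2}$ in (5) and $\chi=\sqrt{\lambda/8}$ in (7). These values are attained at $A=\operatorname{diag}(1,-1)$ and $\omega=y$. The latter choice is rule (3), by App. C.5.

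Without a noise term the classifier is affine, and its best error is $1/4$. Otherwise we divide by the noise level and minimise over $q(m)=q_0+q_1m_1+q_2m_2$ the error

$$\frac14\sum_\pm\big[\Phi(-\chi-q_0\pm q_1)+\Phi(-\chi+q_0\pm q_2)\big].$$

Differentiating in $u$ shows that $\inf_u\frac12\sum_\pm\Phi(-t\pm u)=\min\{\Phi(-t),\frac12\}$. For $|q_0|\le\chi$, convexity then gives the minimum $\Phi(-\chi)$. For $|q_0|>\chi$, the infimum is $1/4$. The optimum is therefore $\min\{1/4,\Phi(-\chi)\}$. Its kink marks the point below which it is better to give up one cluster and use a half-space.

This proves (2). For the ReLU we have $\psi_1^2=1/4$, $\psi_2^2=1/(4\pi)$ and $\sum_{l\ge2}\psi_l^2=(\pi-2)/(4\pi)$, which gives (1).

At **fixed snr** and $P\sim\gamma D^2/2$, the optimal error of ReLU features is $\mathcal E_2(\lambda,s)$ with

$$\lambda=\frac{\gamma s^4}{2}\int\frac{\mathrm{MP}_\gamma(dt)}{t+\pi-3}.$$

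This is strictly larger than the oracle error. Indeed, a minimising sequence in (5) has a subsequence converging either to an affine rule or to a rule that is randomised everywhere. Neither equals the oracle $\operatorname{sign}(|\xi_1|-|\xi_2|)$, which four ReLU neurons represent exactly. As $\lambda\to\infty$, the choice $A=\operatorname{diag}(1,-1)$ approaches the oracle. Since adding features cannot increase the optimum, ReLU features reach the oracle error if and only if $P/D^2\to\infty$.

## A Notations and tools

We write $\|\cdot\|$ for Euclidean, Frobenius and $L^2$ norms, and $\|\cdot\|_\alpha$ for the $L^2$ norm on cluster $\alpha$. To prove a bound uniformly in the readout, we take an arbitrary sequence of readouts and pass to subsequences freely.

**Gaussian polynomials.** For a nonzero polynomial $Z$ of degree at most $d$ in Gaussian variables, all $L^p$ norms with $1\le p<\infty$ are equivalent, and

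$$\mathbb P(|Z|>t\|Z\|)\le Ce^{-ct^{2/d}},\qquad \mathbb P(|Z|\le t\|Z\|)\le Ct^{1/d}.\tag{A.1}$$

The constants do not depend on the dimension. These are hypercontractivity and the inequality of Carbery & Wright (2001). Consequently, perturbing a polynomial $f$ of bounded degree by $o(\|f\|_\alpha)$ in probability on each cluster changes $\epsilon_c(f)$ by $o(1)$.

Write the chaos decomposition as $Y=\sum_pY_p$, with $Y_p=\langle y_p,\mathrm{He}_p\rangle/\sqrt{p!}$, and set $\Gamma(Y,X)=\sum_{p\ge1}p^{-1}\nabla Y_p\cdot\nabla X$. Gaussian integration by parts gives $\operatorname{Cov}(Y,X)=\mathbb E\,\Gamma(Y,X)$. The product formula (Nourdin & Peccati, 2012) gives, for bounded degrees,

$$\|\Gamma(Y,X)-\operatorname{Cov}(Y,X)\|\le C\sum\|y_p\otimes_\nu x_q\|.\tag{A.2}$$

Here $\otimes_\nu$ contracts $\nu$ indices, and the sum is over $1\le\nu\le\min(p,q)$, excluding $\nu=p=q$.

Let $\|y\|_{(\nu)}$ be the operator norm of $y$ flattened into a matrix with $\nu$ row indices. Then

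$$\|y\otimes_\nu x\|\le\|y\|_{(\nu)}\|x\|,\qquad \|y\|_{(\nu)}^2\le\|y\otimes_\nu y\|.\tag{A.3}$$

**Lemma 3.** *Let $X,Y$ be vectors of fixed length whose entries are $L^2$-bounded Gaussian polynomials of bounded degree, with $\mathbb EY=0$. Suppose that $\Gamma(Y^a,Y^b)-\mathbb EY^aY^b\to0$ and $\Gamma(Y^a,X^b)\to0$ in $L^2$. Let $Y'$ be an independent centred Gaussian vector with the covariance of $Y$. Then $(X,Y)$ and $(X,Y')$ have the same subsequential limits in law.*

*Moreover, let $\Pi$ be a polynomial with bounded degree and coefficients, with $\|\Pi(X,Y)\|$ bounded below. Then $\mathbb P(\Pi(X,Y)\le0)-\mathbb P(\Pi(X,Y')\le0)\to0$.*

*Proof.* By taking linear combinations, it suffices to treat scalars. For $\varphi(t)=\mathbb Ee^{i(X+tY)}$, integration by parts gives

$$\varphi'(t)=-\mathbb E\big[(\Gamma(Y,X)+t\,\Gamma(Y,Y))e^{i(X+tY)}\big]=-t\|Y\|^2\varphi(t)+o(1).$$

Hence $\varphi(1)=e^{-\|Y\|^2/2}\varphi(0)+o(1)$. For the second claim, (A.1) shows that no limit law of $\Pi(X,Y)$ has an atom at zero. ∎

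**Gram matrices.** Let $\theta_1,\dots,\theta_P$ be independent and uniform on $S^{n-1}$. Let $W_l=(Q_l(\theta_i\cdot\theta_{i'}))_{i,i'}$, where $Q_l$ is the Gegenbauer polynomial with $Q_l(1)=1$. Orthogonality gives $\mathbb E\|W_l-I\|^2=O(P^2/n^l)$. We use two published results.

- **(G1)** If $P\le n^{l-c}$ for some $c>0$, then $\mathbb E\|W_l-I\|_{\rm op}\to0$ (Ghorbani et al., 2021, Prop. 3).
- **(G2)** If $l!P/n^l\to\gamma\in(0,\infty)$, the spectral distribution of $W_l$ converges in probability to $\mathrm{MP}_\gamma$ (Misiakiewicz, 2022; Lu & Yau, 2022). The Frobenius bound above extends this to $\gamma=0$.

## B Derivation of the optimal error of random features

Put $\Lambda=D/s^2$, so that $P\asymp\Lambda^k$ and $\Lambda=O(D)$. The notation $\tilde O$ hides powers of $\log\Lambda$. Write $F_i=(\phi_i,\sqrt D\,w_i)$ with $\phi_i\in\mathbb R^r$, and let $\theta_i=w_i/|w_i|$. With probability tending to one,

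$$\max_i|\phi_i|\le\log\Lambda,\qquad \frac1P\sum_i|\phi_i|^{2k}\le C,\qquad \max_{i,i'}|w_i\cdot w_{i'}-1_{i=i'}|\le\frac{\log\Lambda}{\sqrt D}.\tag{B.1}$$

### B.1 Removing the large weights

Let $J=2\lceil\log^3\Lambda\rceil$ and $\vartheta=(\log\Lambda)^{-1/2}$. For any set $H$ of at most $J$ features, the Gram matrix of $(w_i)_{i\in H}$ is within $\tilde O(D^{-1/2})$ of the identity in Frobenius norm.

Let $B$ be the matrix of least norm satisfying $B^\top w_i=\phi_i/\sqrt D$ for $i\in H$. Replacing $\zeta$ by $\zeta-B\xi$ changes the data law by at most $\mathbb E|B\xi|=\tilde O(\Lambda^{-1/2})$ in total variation. After this replacement, the features in $H$ depend only on $\zeta$. The others have pre-activations $w_i\cdot\zeta+\delta_i$, where

$$\delta_i=u_i\cdot\xi,\qquad \sqrt D\,u_i=\phi_i+\tilde O(D^{-1/2}).$$

Sort the weights by decreasing modulus, and let $t_d^2=\sum_{i>d}a_i^2$. Call $d<J$ *regular* if $t_d>0$ and $|a_{d+1}|\le\vartheta t_d$.

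**No regular index.** Take $H=\{1,\dots,J\}$. If $t_J=0$, then $f$ depends only on $\zeta$. Otherwise $t_{d+1}^2\le(1-\vartheta^2)t_d^2$ for all $d<J$, so

$$|a_i|\ge\vartheta e^{\vartheta^2J/4}t_J\gg\Lambda^kt_J\qquad(i\le J/2).$$

The features outside $H$ contribute $O(\sqrt P\,t_J)=o(\Lambda^kt_J)$ in $L^1$. The pre-activations in $H$ are within $o(1)$ in total variation of independent standard normals.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $X_i$,

$$\sup_u\mathbb P\Big(\Big|\sum_iX_i-u\Big|\le t\Big)\le C\Big(\sum_i\big[1-\sup_u\mathbb P(|X_i-u|\le t)\big]\Big)^{-1/2}.$$

Apply it with $t=\Lambda^kt_J$. Since $\psi(G)$ is not constant, the right side is $O(J^{-1/2})$. The sign of $f$ thus agrees with a function of $\zeta$ with probability $1-o(1)$. Such a function is no better than a constant, whose error is at least $\mathcal E_k(\lambda,s)$.

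**A regular index $d$.** Take $H=\{1,\dots,d\}$ and normalise $t_d=1$. Condition on the projection $\zeta_H$ of $\zeta$ onto $\operatorname{span}(w_i)_{i\in H}$. We may assume $|\zeta_H|\le J$. Absorbing the features in $H$ into the bias, we get

$$f=b+\sum_{i\notin H}a_i\psi(b_i+\delta_i+\varrho_i\hat w_i\cdot\zeta),\qquad\|a\|=1,\quad\max_i|a_i|\le\vartheta.\tag{B.2}$$

Here $\hat w_i$ is the normalised projection of $w_i$ orthogonal to that span. By (B.1),

$$|b_i|+|\varrho_i-1|=\tilde O(D^{-1/2}),\qquad\hat w_i\cdot\hat w_{i'}=\theta_i\cdot\theta_{i'}+\tilde O(1/D).$$

For fixed $H$, these quantities do not depend on $(\phi_i)$. From now on, sums run over $i\notin H$.

### B.2 Reduction to a polynomial

Let $G_l=((\hat w_i\cdot\hat w_{i'})^l)_{i,i'}$. For $l\ge1$ and any vector $v$,

$$v^\top G_lv\le\|v\|^2+\tilde O(\Lambda^{-1/2})\|v\|_1^2.\tag{B.3}$$

Summing the rows shows that $\|G_l-I\|_{\rm op}\to0$ uniformly in $l\ge2k+1$. As $\psi$ is not a polynomial, we can fix $l_*\ge4k+2$ with $\psi_{l_*}\ne0$. Let $L\ge l_*$.

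Expand $f=b+\sum_{l\ge0}I_l$, where

$$I_l=\sum_ia_ic_{il}(\delta_i)h_l(\hat w_i\cdot\zeta),\qquad c_{il}(\delta)=\mathbb E[\psi(b_i+\delta+\varrho_iG)h_l(G)].$$

The Lipschitz property gives $\sum_ll\,c_{il}(\delta)^2\le C$ and $c_{il}(0)=\psi_l+\tilde O(D^{-1/2})$. Also $c_{il}'=\sqrt{l+1}\,c_{i,l+1}/\varrho_i$, so every derivative of $c_{il}$ is bounded.

We make three approximations.

1. Dropping the terms $l>L$ costs $CL^{-1/2}$ in $L^2$, with $C$ independent of $L$.
2. Replacing each $c_{il}$ by its Taylor polynomial of degree $k$ costs $\tilde O(\sqrt P\Lambda^{-(k+1)/2})=o(1)$.
3. Dropping the terms in $\delta_i^k$ with $l\ge1$ costs $o(1)$, by (B.3).

Let $R(\xi,\zeta)$ collect the remaining terms of degree less than $k$ in $\xi$. Then

$$\|f-f^\circ\|\le CL^{-1/2}+o(1),\qquad f^\circ=R+\langle\tilde A,\eta^{\otimes k}\rangle,\qquad\tilde A=\frac{\psi_k\Lambda^{-k/2}}{\sqrt{k!}}\sum_ia_i\phi_i^{\otimes k}.\tag{B.4}$$

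So far we have used only $\|a\|=O(1)$. To compare signs, we use regularity to show that

$$\limsup\mathbb P(|f|\le t)\le Ct\qquad(t>0).\tag{B.5}$$

Fix $\xi$ with $|\eta|\le\log\Lambda$. For $l\ge l_*$, any nontrivial flattening of the tensor of $I_l$ has at least $2k+1$ indices on one side. Let $\nu\ge1$ be the number on the other side, and let $\Delta=\operatorname{diag}(a_ic_{il}(\delta_i))$. The squared operator norm of the flattening is at most

$$2\|\Delta G_\nu\Delta\|_{\rm op}\le C\vartheta^2+\tilde O(\Lambda^{-1/2})\to0.$$

Let $X_0=b+\sum_{l<l_*}I_l$. If $\|X_0\|\to\infty$, then (B.5) follows from (A.1), since $\|f-X_0\|=O(1)$. If $\|X_0\|$ is bounded, (A.2) and (A.3) let us apply Lemma 3 to $Y=I_{l_*}$ and $X=X_0+\sum_{l_*<l\le L}I_l$. As $\|Y\|\to|\psi_{l_*}|$, we get

$$\limsup\mathbb P(|f|\le t)\le Ct+C/(Lt^2),$$

with $C$ independent of $L$. Letting $L\to\infty$ and integrating over $\xi$ proves (B.5).

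Taking $t=L^{-1/3}$ in (B.4) and (B.5) now yields

$$|\epsilon_c(f)-\epsilon_c(f^\circ)|\le CL^{-1/3}+o(1).\tag{B.6}$$

### B.3 The covariance of the features

Define the truncated noise output

$$\Xi(a)=\sum_{l=1}^L\sum_ia_ic_{il}(0)h_l(\hat w_i\cdot\zeta).$$

Its variance is $a^\top\Sigma a$, where $\Sigma=\sum_{l=1}^LC_lG_lC_l$ and $C_l=\operatorname{diag}(c_{il}(0))$. The term $l_*$ gives $\Sigma\succeq cI$, with $c$ independent of $L$. We claim that, uniformly in $H$ and $\zeta_H$,

$$T:=\operatorname{tr}\Sigma^{-1}=(\tau_L+o(1))P,\tag{B.7}$$

where $\tau_L$ is (6) with the sum stopped at $L$.

For $l<j$, the matrix $G_l$ has rank $o(P)$. For $l>j$, we have $\|G_l-I\|^2=\tilde O(P^2D^{-l})=o(P)$. Replacing $\hat w_i$ by $\theta_i$ in $G_j$ costs $\tilde O(P^2D^{-j-1})=o(P)$ in squared Frobenius norm. The resulting matrix is $(1+o(1))W_j$ plus lower Gegenbauer terms of rank $o(P)$, and $\|W_j\|^2=O(P)$ in probability.

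Thus $\Sigma$ differs from $\psi_j^2W_j+\sum_{j<l\le L}\psi_l^2I$ by a matrix of rank $o(P)$ plus one of Frobenius norm $o(\sqrt P)$. Both matrices have bounded inverses. By the resolvent identity, the difference of the inverses is a bounded matrix of the same form, so its trace is $o(P)$. Deleting the indices in $H$ is negligible by interlacing, and (G2) gives (B.7).

Set $\lambda_L=\lambda\tau_L/\tau$, which tends to $\lambda$ as $L\to\infty$.

### B.4 The unavoidable noise

Let $M$ be the matrix with rows $\mathrm{He}_k(\phi_i)/\sqrt{k!}$, written in an orthonormal basis of symmetric tensors. Its rows are independent, centred and isotropic, and they are independent of $\Sigma$.

For a column $v$ of $M$, put $a^v=\Sigma^{-1}v/\sqrt T$, and let $y_p$ be the chaos tensors of $\Xi(a^v)$. We claim that

$$\frac{M^\top\Sigma^{-1}M}{T}=I+o(1),\qquad\max_i|\langle y_p,\hat w_i^{\otimes p}\rangle|=\tilde O(P^{-1/2}),\qquad\|y_p\|_{(\nu)}=o(1)\quad(1\le\nu<p).\tag{B.8}$$

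First fix $H$ and $\zeta_H$, and take moments over $(\phi_i)$. The first matrix has mean $I$, and its entries have variance $O(\|\Sigma^{-1}\|^2/T^2)=O(1/P)$.

Let $V_p$ have columns $c_{ip}(0)\hat w_i^{\otimes p}$. The covariance of $y_p$ is $V_p\Sigma^{-2}V_p^\top/T$. Since $V_p^\top V_p\preceq\Sigma$ and $\Sigma\succeq cI$, this covariance is bounded both by $(C/P)I$ and by $(C/P)V_pV_p^\top$. The first bound gives $\mathbb E\langle y_p,\hat w_i^{\otimes p}\rangle^2=O(1/P)$.

A flattening of $y_p$ is a sum $\mathsf Y=\sum_iv_i\mathsf T_i$ with fixed matrices $\mathsf T_i$. Expanding the fourth moment, and bounding the crossing pairing by Cauchy–Schwarz, gives

$$\mathbb E\|\mathsf Y\mathsf Y^\top\|^2\le C\big(\|\mathbb E\mathsf Y\mathsf Y^\top\|^2+\|\mathbb E\mathsf Y^\top\mathsf Y\|^2\big)\le\frac{C}{P^2}\big(\|G_\nu\|^2+\|G_{p-\nu}\|^2\big)=\tilde O(1/\Lambda).$$

The second inequality comes from partial traces of the second covariance bound.

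All the quantities just estimated are polynomials of degree at most $4k$ in $(\phi_i)$. By (A.1), the estimates hold up to powers of $\log\Lambda$ outside an event of probability $e^{-\log^5\Lambda}$. There are only $e^{O(\log^4\Lambda)}$ sets $H$. A union bound and Fubini's theorem show that, with probability tending to one over $F$, (B.8) holds for every $H$ and for all $\zeta_H$ outside a set of probability $o(1)$.

### B.5 Lower bound

Given $a$ as in (B.2), define

$$A=\psi_k\Lambda^{-k/2}M^\top a,\qquad\tilde a=\Sigma^{-1}M(M^\top\Sigma^{-1}M)^{-1}M^\top a,\qquad Y=\Xi(\tilde a).$$

By (B.1), $|M^\top a|=O(\sqrt P)$, so $\tilde a$ is a bounded combination of the $a^v$. By (B.7) and (B.8),

$$\tilde a^\top\Sigma a=\|Y\|^2=(1+o(1))\|A\|^2/\lambda_L,\qquad\|\tilde a\|=O(1).\tag{B.9}$$

The difference $\tilde A-A$ is a bounded linear function of the bounded tensors $\mu_d=P^{-1/2}\sum_ia_i\phi_i^{\otimes d}$, for $d=k-2,k-4,\dots$. We first dispose of the cases in which one of them stays away from zero.

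- Suppose $d\ge1$. The $d$-th derivative of $\xi\mapsto\mathbb E_\zeta R$ at any centre $sm_\alpha$ is $\sqrt{P/D^d}\,(\sqrt{d!}\,\psi_d\mu_d+o(1))$. It diverges, because $P/D^d\gtrsim D^2/s^{2k}\to\infty$.
- Suppose $d=0$ and $P\gg D$. On each cluster, the covariance of $R$ with $(|\zeta|^2-n)/\sqrt{2n}$ is $\sqrt{P/n}\,(\psi_2\mu_0+o(1))$, which also diverges.

In both cases $\|R\|_\alpha\to\infty$ for all $\alpha$. By (A.1), $\epsilon_c(f^\circ)=\epsilon_c(R)+o(1)$. Conditioning on $\zeta$ gives $\epsilon_c(R)\ge\mathcal E_k(\lambda_L,s)$, since $A=0$ is allowed in (5).

The remaining case, $d=0$ and $P=O(D)$, forces $k=2$ and $s^4\gtrsim D$. Then $\tilde A-A$ is a bounded multiple of the identity. As the centres have equal norms, $|\eta|^2$ tends to a constant, which we absorb into $b$.

We may therefore replace $\tilde A$ by $A$ in $f^\circ$. The change is negligible, because the chaos $l_*$ gives $\|f^\circ\|_\alpha\ge c$.

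For fixed $g$, the chaos tensors of $f^\circ$ in $\zeta$ are

$$x_q=\sum_ia_i\big(c_{iq}(0)+\tilde O(\Lambda^{-1/2})(1+|\eta|)^k\big)\hat w_i^{\otimes q},\qquad q\ge1.$$

We contract them with the tensors $y_p$ of $Y$, which satisfy (B.8). The following bounds hold in $L^2$ over $g$.

- For $\nu<p$, the contraction is $o(\|f^\circ\|_\alpha)$, by (A.3).
- For $\nu=p<q$, it equals $\sum_iv_i\hat w_i^{\otimes(q-p)}$ with $\|v\|=\tilde O(P^{-1/2})$ and $\|v\|_1=\tilde O(1)$. It is $o(1)$ by (B.3).
- The complete contractions sum to $\tilde a^\top\Sigma a+o(1)=\|Y\|^2+o(1)$.

The same bounds hold with $Y$ in place of $f^\circ$. By (A.2), Lemma 3 applies on each cluster to $Y/\|f^\circ\|_\alpha$ and $(f^\circ-Y)/\|f^\circ\|_\alpha$. Hence

$$\epsilon_c(f^\circ)=\mathbb P\Big(y\big[\langle A,\eta^{\otimes k}\rangle+(R-Y)+\|Y\|G\big]\le0\Big)+o(1).$$

For fixed $\zeta$, the function $R-Y$ is a polynomial of degree less than $k$ in $\eta$. By (B.9), the probability is at least $\mathcal E_k(\lambda_L,s)-o(1)$. Using (B.6), integrating over $\zeta_H$ and letting $L\to\infty$ proves the lower bound.

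### B.6 Upper bound

Fix $A$ and $q$, and take $H=\emptyset$. Choose

$$a=\psi_k^{-1}\Lambda^{k/2}\,\Sigma^{-1}M(M^\top\Sigma^{-1}M)^{-1}A.$$

This is a bounded combination of the $a^v$, and $\|a\|$ is asymptotically bounded independently of $L$.

Let $d<k$, and let $z_i$ be numbers independent of $(\phi_i)$. Since $v_i$ is orthogonal to polynomials of degree $d$ in $\phi_i$, expanding the square gives

$$\mathbb E_\phi\Big(\sum_ia_i^v(\phi_i\cdot\eta)^dz_i\Big)^2\le C|\eta|^{2d}\,\frac1P\sum_iz_i^2.$$

Hence all the $\mu_d$ tend to zero in probability. So do the terms of $R$ of degree $1\le d<k$ in $\xi$, which carry a factor $\Lambda^{-d/2}$. After choosing the bias,

$$f^\circ=\langle A,\eta^{\otimes k}\rangle+\Xi(a)+o_{\mathbb P}(1).$$

By the contraction bounds of App. B.5 and Lemma 3, $\Xi(a)$ tends in law to $\mathcal N(0,\|A\|^2/\lambda_L)$. It is independent of $(\eta,y)$.

To add $q=q_0+\sum_{1\le l<k}\langle q_l,\eta^{\otimes l}\rangle$, add $q_0$ to the bias and add

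$$\frac1P\sum_{1\le l<k}\frac{\Lambda^{l/2}}{\sqrt{l!}\,\psi_l}\langle q_l,\mathrm{He}_l(\phi_i)\rangle$$

to $a_i$. For a unit vector $e$ we have $\mathbb E[\mathrm{He}_l(F_i)\mid F_i\cdot e]=\mathrm{He}_l(F_i\cdot e)\,e^{\otimes l}$. Since $|x|/\sqrt D\to1$, the added output has mean $q(\eta)+o_{\mathbb P}(1)$ given $x$. Its conditional variance is $O_{\mathbb P}(\Lambda^{k-1}/P)$, which vanishes.

Now use (B.4) and the portmanteau theorem, and let $L\to\infty$. The expected optimal error has limit superior at most the probability in (5) at $s_\infty$. Optimising over $A$ and $q$, and combining with the lower bound, proves Theorem 1. ∎

## C Derivation of the optimal error of kernels

Put $\varepsilon=s^2/\sqrt D\to0$, so that $N\varepsilon^{2k}\to\lambda$. For $w\in\mathbb R^d$, let $w^{(l)}$ be the projection of $w^{\otimes l}$ onto traceless symmetric tensors. The zonal polynomial

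$$Z_l^d(w,x)=\langle w^{(l)},x^{\otimes l}\rangle=\sum_az_{la}(w\cdot x)^{l-2a}\big(|w|^2|x|^2/d\big)^a\tag{C.1}$$

is harmonic in each argument. Here $z_{l0}=1$, and $z_{la}$ is the coefficient of $t^{l-2a}$ in $\mathrm{He}_l(t)$, up to $O(1/d)$.

Let $\alpha_i$ be the cluster of $x_i=(\xi_i,\zeta_i)$. Write $x_i/|\zeta_i|=w_i=(u_i,\theta_i)$ and $\delta_i=u_i\cdot\xi$. The $\theta_i$ are independent and uniform on $S^{n-1}$. The following hold in probability:

- $\max_{i\ne i'}|\theta_i\cdot\theta_{i'}|\to0$;
- $su_i/\varepsilon-m_{\alpha_i}\to0$ uniformly in $i$;
- the cluster frequencies tend to $p_\beta$;
- by (G1), the Gram matrix of $(\theta_i^{(l)})_i$ is $I+o(1)$ in operator norm, for $k\le l\le L$.

### C.1 Separating the radius

For $z\in\mathbb R^d$, let $\rho(z)=(|z|^2-d)/\sqrt d$. For a standard Gaussian $z$ and a fixed number of harmonic polynomials $U_b$ of bounded degree,

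$$\Big\|\sum_b\rho^bU_b\Big\|^2\asymp\sum_b\|U_b\|^2.\tag{C.2}$$

Indeed, distinct homogeneous degrees are orthogonal on every sphere. In degree $l$, we have $\mathbb E[\rho^{b+b'}U_bU_{b'}]=\mathbb E[U_bU_{b'}]\,\mathbb E_l[\rho^{b+b'}]$, where $|z|^2\sim\chi^2_{d+2l}$ under $\mathbb E_l$. This moment matrix tends to that of $\mathcal N(0,2)$, which is positive definite.

Inverting (C.1), write $f\in\mathcal K_L$ as $\sum_b\rho(x)^bU_b(x)$, with each $U_b$ in the span of the $Z_l^D(w_i,\cdot)$, $l\le L$. Translation preserves harmonicity. Since $s^4=o(D)$, the variables $\rho(x)$, $\rho((g,\zeta))$ and $\rho(\zeta)$ differ by $o(1)$ in every $L^p$. Hölder's inequality, hypercontractivity and (C.2) therefore give

$$\|f\|_\alpha\asymp\sum_b\|U_b\|_\alpha,\qquad f=\sum_b\rho(\zeta)^bU_b+o(\|f\|_\alpha).\tag{C.3}$$

### C.2 Extracting the signal

Fix one of the $U_b$, and write it as $U=U_{<k}+\sum_i\sum_{l\ge k}c_{il}Z_l^D(w_i,x)$, with $\deg U_{<k}<k$. By (C.1) and the translation formula for Hermite polynomials,

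$$Z_l^D(w_i,x)=Z_l^n(\theta_i,\zeta)+\sum_{l'<l}\Big[\binom l{l'}\delta_i^{l-l'}+B_{ll'}\Big]Z_{l'}^n(\theta_i,\zeta).$$

Here $B_{ll'}$ is a polynomial with bounded coefficients in $\delta_i$, $|\xi|^2/D$, $|u_i|^2$ and $|\zeta|^2/n$. Each of its monomials contains a factor $|\xi|^2/D$, $|u_i|^2$ or $O(1/D)$.

The leading terms give $S_l=\sum_ic_{il}Z_l^n(\theta_i,\zeta)$, with $\sum_l\|S_l\|^2\asymp\|c\|^2$. The terms with $k\le l'<l$ contribute $o(\|c\|)$, because their coefficients vanish uniformly in $i$ and their Gram matrices are bounded. Everything else has harmonic degree less than $k$ in $\zeta$, and so is orthogonal to these terms. Consequently

$$\|U\|_\alpha\gtrsim\|c\|.\tag{C.4}$$

Among the terms with $l'<k$, consider a monomial containing $\delta_i^a(|\xi|^2/D)^{a'}$ with $a+2a'\ge k$. By Cauchy–Schwarz over $i$, it contributes $O(\|c\|\sqrt N\varepsilon^{a+2a'}s^{-2a'})$, multiplied by any further vanishing factor that it contains. This is $o(\|c\|)$ except for the explicit binomial terms with $l-l'=k$. Those with $l'\ge1$ are also $o(\|c\|)$, by near-orthogonality as in (B.3). Only $\sum_ic_{ik}\delta_i^k$ survives.

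Let $\omega_\beta/\sqrt N$ be the average of $c_{ik}$ over the training points of cluster $\beta$, so that $|\omega|=O(\|c\|)$. Put

$$Y_\beta=N^{-1/2}\sum_{i:\alpha_i=\beta}Z_k^n(\theta_i,\zeta),\qquad S_k'=S_k-\sum_\beta\omega_\beta Y_\beta.$$

On cluster $\alpha$ we have shown that

$$U=\sum_\beta\omega_\beta\big[\sqrt\lambda\,p_\beta(m_\beta\cdot m_\alpha)^k+Y_\beta\big]+S_k'+\sum_{l>k}S_l+Q+o(\|U\|_\alpha).\tag{C.5}$$

The polynomial $Q$ does not depend on $\alpha$ and has degree less than $k$ in $\xi$. It has the form $\sum_a\rho(\zeta)^aQ_a$, where each $Q_a$ is harmonic of degree less than $k$ in $\zeta$. By (C.2), $\|Q_a\|_\alpha=O(\|U\|_\alpha)$.

### C.3 Lower bound

The Gram estimate gives $\operatorname{Cov}(Y_\beta,Y_{\beta'})\to k!\,p_\beta1_{\beta=\beta'}$ and $\operatorname{Cov}(Y_\beta,S_k')=o(\|c\|)$. To apply Lemma 3, we bound the incomplete contractions of $y=N^{-1/2}\sum_{\alpha_i=\beta}\theta_i^{(k)}$.

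**Contractions of $\nu<k$ indices.** Given $\zeta$ and the cluster assignments, $Y_\beta$ is a normalised sum of independent centred variables. Its fourth moment over $(\theta,\zeta)$ therefore tends to $3(k!\,p_\beta)^2$. The fourth-moment identity (Nualart & Peccati, 2005) gives

$$\mathbb E_\zeta Y_\beta^4-3(\mathbb E_\zeta Y_\beta^2)^2\ge c\sum_{1\le\nu<k}\|y\otimes_\nu y\|^2.$$

Averaging over $\theta$ and using Jensen's inequality shows that the right side vanishes in probability. By (A.3), all contractions with $\nu<k$ are negligible.

**Contractions of $k$ indices.** These arise only with $\rho(\zeta)$ and with $S_l$ for $l>k$. The tensor of $\rho(\zeta)$ is proportional to $I/\sqrt n$. Its contraction with $y$ is $O(n^{-1/2})$ for $k=1$, and is zero for $k=2$ because $y$ is traceless.

For $S_l$, split $y\otimes_k\theta_i^{(l)}$ into the contribution of sample $i$ and that of the other samples.

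- The other samples are centred, with covariance $\preceq CD^{-k}I$. The squared norms of their contributions, summed over $i$, have expectation $O(N/D^k)=o(1)$.
- The contribution of sample $i$ is traceless and invariant under rotations fixing $\theta_i$. It therefore equals $O(N^{-1/2})\,\theta_i^{(l-k)}$, and these tensors have vanishing pairwise inner products.

Both parts are thus $o(\|c\|)$ after summing against $c_{il}$.

Insert (C.5) into (C.3) and divide by $\|f\|_\alpha$. Lemma 3 allows us to replace $(Y_\beta)$ by an independent Gaussian vector, at a cost $o(1)$ in the error. Now condition on $(g,\zeta)$. The coefficients multiplying the brackets in (C.5) become constants, common to all clusters. The rest is a polynomial of degree less than $k$ in $m_\alpha$. After division by $\sqrt\lambda$, this is a competitor in (7), which proves the lower bound in (a).

### C.4 Smooth kernels

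Let $f=b+\sum_ia_iK(\cdot,x_i)$. We may assume $a\ne0$. Taylor expansion of $\kappa$ to order $d\ge l$ in its first two arguments gives $f_d\in\mathcal K_{2d}$. With probability $1-o(1)$, the quantities $|x_i\cdot x|/D$ and $\big||x|^2/D-1\big|$ are all at most $D^{-1/3}$. On this event,

$$|f-f_d|\le C\sqrt N\,\|a\|\,D^{-(d+1)/3}.$$

In the component $U_0$ of $f_d$, the coefficient of $Z_l^D(w_i,\cdot)$ is $a_iD^{-l/2}\big(\partial_1^l\kappa(0,1,1)/l!+o(1)\big)$. By (C.3) and (C.4), $\|f_d\|_\alpha\gtrsim D^{-l/2}\|a\|$. For large fixed $d$, we thus have $f-f_d=o(\|f_d\|_\alpha)$ in probability. Part (b) follows from (A.1) and the lower bound in (a).

### C.5 Upper bound

Fix $\omega$ and $q$. On the centres, the homogeneous part of $q$ of degree $l$ equals $\sum_\beta p_\beta\omega_\beta^{(l)}(m_\beta\cdot m)^l$ for some $\omega^{(l)}$, as one sees by projecting its tensor onto the span of the $m_\beta^{\otimes l}$. Set $\omega^{(k)}=\omega$ and

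$$f(x)=\frac1N\sum_i\sum_{l\le k}\omega^{(l)}_{\alpha_i}\,s^{-2l}Z_l^D(x_i,x).$$

Condition on a typical test input from cluster $\alpha$. By harmonicity, the term of degree $l$ has mean

$$\sum_\beta p_\beta\omega_\beta^{(l)}s^{-2l}Z_l^D(sm_\beta,x)\to\sum_\beta p_\beta\omega_\beta^{(l)}(m_\beta\cdot m_\alpha)^l.$$

By (C.1), $D^{-l/2}Z_l^D(x_i,x)$ tends in law and in all moments to $\mathrm{He}_l(G)$, whatever the cluster of $x_i$. The fluctuations of the terms $l<k$ therefore have variance $O(1/(N\varepsilon^{2l}))=o(1)$. By Lyapunov's theorem, those of the term $l=k$ are asymptotically normal, with variance $k!\sum_\beta p_\beta\omega_\beta^2/\lambda$.

The expected error thus has limit superior at most the probability in (7), and converges to it when $\omega\ne0$. Optimising over $\omega$ and $q$, and combining with the lower bound, proves Theorem 2. ∎
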